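# How much oversampling does greedy sensor selection need? Sharp stability bounds for the PBDW formulation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine the worst-case behavior of SGreedy, the sensor selection algorithm of the parameterized-background data-weak (PBDW) formulation. The setting is a real Hilbert space, an $N$-dimensional background, and a compact library of sensors of norm at most one. We compare the stability constant $\beta_{N,M}$ after $M$ steps with $\gamma>0$, the largest reading that the library offers on its least visible unit background state. Some set of $2N-1$ sensors always has stability constant at least $\gamma/3$. For SGreedy with $M\sim(1+\theta)N$ and fixed $\theta>0$, we prove that the worst-case ratio $\gamma/\beta_{N,M}$ is $N^{1/(2\theta)+o(1)}$. For each fixed $\delta\in(0,1)$, the number of steps necessary and sufficient to guarantee $\beta_{N,M}\ge\delta\gamma$ is $(1+o(1))N\log N/\log\log N$. The lower bounds use backgrounds constructed for the purpose and do not depend on how ties are broken. They hold for orthonormal libraries, and for sufficiently narrow Gaussian sensors in $H^1_0(\Omega)$ in dimension at least two.

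KEY WORDS: data assimilation; sensor placement; greedy algorithms; empirical interpolation; oversampling; lower bounds

## 1. INTRODUCTION

A reduced model saves experimental effort only if a few sensors can observe it stably. In the PBDW formulation of Maday, Patera, Penn and Yano [1], stability is measured by an inf-sup constant $\beta_{N,M}$ that couples a background space $\mathcal Z_N$ with $M$ observation functionals. The constant is intrinsic to the sensors: for states within distance $\epsilon$ of $\mathcal Z_N$, the smallest worst-case error of any estimator is $\epsilon/\beta_{N,M}$ [2].

The SGreedy algorithm [1, Algorithm 2] repeatedly finds the least stable background mode and adds the sensor that responds most strongly to its unobserved part. It performs well in the experiments of [1] with $M$ close to $N$, and later versions of PBDW retain it [3, 4]. We ask how far this performance can be guaranteed.

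A guarantee must account for the quality of the library $\mathscr L$. We normalize its members to have norm at most one and set
$$
\gamma\equiv\min_{z\in\mathcal Z_N,\ \|z\|=1}\ \max_{\ell\in\mathscr L}|\ell(z)|.
$$
This is the stability we would obtain from a single sensor if we could choose it after seeing the background state. We denote by $\Lambda(N,M)$ the supremum of $\gamma/\beta_{N,M}$ over all real Hilbert spaces, backgrounds, compact libraries with $\gamma>0$, and runs of SGreedy.

Earlier work bears on this quantity from three perspectives.

*Interpolation.* For $M=N$, SGreedy is the generalized empirical interpolation method, whose Lebesgue constant has a bound exponential in $N$ [5]. Exponential growth does occur for empirical interpolation [6, 7].

*Greedy approximation.* The closest work is that of Binev, Cohen, Mula and Nichols [8], who study the same selection rule under the name worst-case orthogonal matching pursuit. Their estimate has the form $1-\beta_{N,M}^2\lesssim N^2J^2/M$, where $J\ge1$ is an $\ell^1$-type norm of the background relative to the library. It describes the approach of $\beta_{N,M}$ to one, and gives no information until $M$ is at least of order $N^2$.

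*Least squares.* Oversampling guided by the smallest singular value is used in [9, 10], and [10] proves stability for random samples.

To our knowledge, no earlier result shows that $O(N)$ steps of SGreedy remove the exponential factor, or identifies the loss that remains. Our contributions are as follows. Throughout, $j\equiv M-N+1$.

1. For all $M\ge N$ (Proposition 3),
$$
\Lambda(N,M)\le1+\sqrt{5N/j}\,\big(e(j+1)\big)^{N/(2j)}.
$$
By comparison, an optimal choice of $M$ sensors has $\gamma/\beta\le2+N/j$ (Proposition 4).

2. The exponent is sharp whenever $j\to\infty$ and $j=O(N\log N/\log\log N)$ (Proposition 8). Thus $M\sim(1+\theta)N$ gives $\Lambda=N^{1/(2\theta)+o(1)}$, and the loss disappears at $M\sim N\log N/\log\log N$, with leading constant one.

3. There are orthonormal libraries in which $N$ sensors have stability constant at least $2/3$, while SGreedy needs order $N^2$ steps to reach a fixed positive level. For orthonormal libraries this order is sharp (Proposition 9).

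4. The examples can be realized with the Gaussian sensors of [1], with all centers available, in $H^1_0(\Omega)$ for $d\ge2$ and sufficiently small filter width (Proposition 10).

The upper bound rests on the observation that the determinant of the PBDW saddle matrix is a potential for SGreedy. Several other ingredients are borrowed. Determinant potentials are familiar from minimum-volume ellipsoids [11], and resolvent traces from spectral sparsification [12]. Proposition 4 adapts the maximal-volume exchange argument, in the form used in [13]. The examples use the geometric mean decomposition [14] and mutually unbiased bases [15]; the latter appear in lower bounds for other selection problems in [16, 17].

Section 2 contains the formulation and the upper bounds. Section 3 constructs the examples and derives the sharp asymptotics. Section 4 transfers the examples to Gaussian sensors.

## 2. FORMULATION

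### 2.1. Preliminaries

Let $\mathcal U$ be a real Hilbert space, and let $\mathcal Z_1\subset\dots\subset\mathcal Z_N\subset\mathcal U$ with $\dim\mathcal Z_n=n$. We identify a sensor with its Riesz representation. The library $\mathscr L$ is a compact subset of the closed unit ball, and we assume $\gamma>0$.

For sensors $q_1,\dots,q_m$, let $\Pi_m$ be the orthogonal projection onto their span, with $\Pi_0=0$. Let $P$ be the orthogonal projection onto $\mathcal Z_N$. We set
$$
\beta_{N,m}\equiv\min_{z\in\mathcal Z_N,\ \|z\|=1}\|\Pi_mz\|,\qquad G_m\equiv P\Pi_m|_{\mathcal Z_N}.
$$
Then $\beta_{N,m}^2$ is the smallest eigenvalue of $G_m$, and it is non-decreasing in $m$.

**SGreedy.** For $m=1,2,\dots$:

1. Choose a unit vector $w_m\in\mathcal Z_{\min(m,N)}$ that minimizes $\|\Pi_{m-1}w_m\|$.
2. Choose $q_m\in\mathscr L$ that maximizes $|(q_m,w_m-\Pi_{m-1}w_m)|$.

For $m\le N$, a dimension count gives $\Pi_{m-1}w_m=0$. Hence $|(q_m,w_m)|\ge\gamma$, and the vectors $\zeta_m\equiv w_m/(q_m,w_m)$ satisfy
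$$
(q_i,\zeta_m)=0\quad(i<m),\qquad(q_m,\zeta_m)=1,\qquad|(q,\zeta_m)|\le1\quad(q\in\mathscr L).\tag{1}
$$
In particular, $\zeta_1,\dots,\zeta_N$ is a basis of $\mathcal Z_N$. We fix it for the rest of this section.

### 2.2. Algebraic form: the saddle determinant

For any $m\ge N$ sensors, we define
$$
\mathbf A_{ik}=(q_i,q_k),\qquad\mathbf B_{in}=(q_i,\zeta_n),\qquad D_m\equiv\left|\det\begin{pmatrix}\mathbf A&\mathbf B\\\mathbf B^T&0\end{pmatrix}\right|.
$$
This is the matrix of the online PBDW system. We first exploit the structure (1).

**Proposition 1**
Let $j\ge1$, and let $\mathbf B\in\mathbb R^{(N+j)\times N}$ satisfy $|\mathbf B_{in}|\le1$, with $\mathbf B_{in}=0$ for $i<n$. Then
$$
\det(\mathbf B^T\mathbf B)\le\big(e(j+1)\big)^N.
$$

*Proof*
For $0<\tau<1$, put $\mathbf B'_{in}=\tau^{i-n}\mathbf B_{in}$. This multiplies the minor on rows $i_1<\dots<i_N$ by $\tau^{\sum_n(i_n-n)}\ge\tau^{Nj}$. Each column of $\mathbf B'$ has squared norm at most $(1-\tau^2)^{-1}$. The Cauchy–Binet formula and Hadamard's inequality give
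$$
\det(\mathbf B^T\mathbf B)\le\tau^{-2Nj}\det(\mathbf B'^T\mathbf B')\le\tau^{-2Nj}(1-\tau^2)^{-N}.
$$
We take $\tau^2=j/(j+1)$ and use $(1+1/j)^j\le e$. □

**Proposition 2**
Consider any $m\ge N$ sensors.

(a) If $\mathbf B$ has rank $N$ and the columns of $\mathbf Y$ form an orthonormal basis of $\ker\mathbf B^T$, then
$$
D_m=\det(\mathbf B^T\mathbf B)\det(\mathbf Y^T\mathbf A\mathbf Y).
$$

(b) Suppose $D_m>0$. Append a sensor $q$, and put $h=q-\Pi_mq$ and $c=Ph$. Then
$$
D_{m+1}/D_m=\|h\|^2+(c,G_m^{-1}c).\tag{2}
$$

(c) Suppose in addition that $\beta_{N,m}<\gamma$ and that $q$ is chosen by an SGreedy step with mode $w$. Then
$$
|(c,w)|\ge\gamma-\beta_{N,m},\qquad D_{m+1}/D_m\ge(\gamma-\beta_{N,m})^2/\beta_{N,m}^2.\tag{3}
$$

*Proof*
(a) Complete $\mathbf Y$ to an orthogonal matrix $(\mathbf Y,\mathbf Y')$, and put $\mathbf B_0=\mathbf Y'^T\mathbf B$. In these coordinates the saddle matrix is
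$$
\begin{pmatrix}\mathbf Y^T\mathbf A\mathbf Y&*&0\\ *&*&\mathbf B_0\\0&\mathbf B_0^T&0\end{pmatrix}.
$$
The matrix $\mathbf B_0$ is square, and $(\det\mathbf B_0)^2=\det(\mathbf B^T\mathbf B)$.

(b) A linear relation among the sensors would make the saddle matrix singular, so $\mathbf A$ is invertible. Hence $D_m=\det\mathbf A\,\det(\mathbf B^T\mathbf A^{-1}\mathbf B)$. This equals $\det\mathbf A\,\det G_m$ times the Gram determinant of the fixed basis. If $h=0$, both sides of (2) vanish. Otherwise, appending $q$ multiplies $\det\mathbf A$ by $\|h\|^2$, and
$$
G_{m+1}=G_m+\|h\|^{-2}(c,\cdot)\,c.\tag{4}
$$
The determinant formula for a rank-one update gives (2).

(c) Some $q'\in\mathscr L$ has $|(q',w)|\ge\gamma$, while $|(q',\Pi_mw)|\le\beta_{N,m}$. By the choice of $q$,
$$
|(c,w)|=|(q,w-\Pi_mw)|\ge\gamma-\beta_{N,m}.
$$
Since $G_mw=\beta_{N,m}^2w$, we also have $(c,G_m^{-1}c)\ge(c,w)^2/\beta_{N,m}^2$. □

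### 2.3. A priori stability analysis

**Proposition 3**
For $M\ge N$ and $j=M-N+1$, every run of SGreedy satisfies
$$
\frac{\gamma}{\beta_{N,M}}\le1+\sqrt{\frac{5N}{j}}\,\big(e(j+1)\big)^{N/(2j)}.
$$

*Proof*
Write $\beta=\beta_{N,M}$, which is positive by (1). We may assume $g\equiv\gamma-\beta>0$. Continue the run through step $M+1$. By (1) and Proposition 2(a), $D_N=1$. By (3), the $j$ ratios $\rho_m\equiv D_{m+1}/D_m$, $N\le m\le M$, satisfy $\rho_m\ge g^2/\beta^2$.

We first bound their product. At step $M+1$, the matrix $\mathbf Y^T\mathbf A\mathbf Y$ has order $j$ and trace at most $N+j$. Its determinant is therefore at most $(1+N/j)^j$. Propositions 1 and 2(a) give
$$
\Big(\prod_{m=N}^M\rho_m\Big)^{1/j}\le W\equiv\Big(1+\frac Nj\Big)\big(e(j+1)\big)^{N/j}.\tag{5}
$$
In particular, $g^2/\beta^2\le W$.

We next improve this estimate for large $j$. Put $F_m=(G_m+\beta^2I)^{-1}$, and let $h,c,w$ belong to step $m+1$. By (4) and the Sherman–Morrison formula,
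$$
\operatorname{tr}F_m-\operatorname{tr}F_{m+1}=\frac{\|F_mc\|^2}{\|h\|^2+(c,F_mc)}\ge\frac{(c,w)^2}{(\beta_{N,m}^2+\beta^2)^2\rho_m}\ge\frac{g^2}{4\beta^4\rho_m}.
$$
We sum over $m$ and use (5) with the arithmetic–geometric mean inequality:
$$
\frac N{\beta^2}\ge\operatorname{tr}F_N\ge\frac{g^2}{4\beta^4}\sum_{m=N}^M\frac1{\rho_m}\ge\frac{g^2j}{4\beta^4W}.
$$
Thus $g^2/\beta^2\le\min(1,4N/j)\,W$. Finally, $\min(1,4x)(1+x)\le5x$ for all $x>0$. □

For instance, $2N-1$ steps give $\gamma/\beta_{N,M}=O(\sqrt N)$. The bound does not depend on the size of the library or on the correlations among its members.

### 2.4. Comparison with optimal designs

**Proposition 4**
For $M\ge N$, some choice of $M$ sensors has stability constant $\beta\ge\gamma/(2+N/j)$. In particular, $2N-1$ sensors suffice for $\beta\ge\gamma/3$.

*Proof*
If $\dim\operatorname{span}\mathscr L\le M$, a spanning set has $\beta\ge\gamma$. Otherwise, choose $M$ sensors that maximize $D_M$. The maximum is positive, since the first $N$ SGreedy sensors can be extended to $M$ independent ones.

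Suppose $\beta<\gamma$, and append one sensor by an SGreedy step. The enlarged saddle matrix is invertible by (3). The upper left block of its inverse is $\mathbf Y(\mathbf Y^T\mathbf A\mathbf Y)^{-1}\mathbf Y^T$, whose trace is at least
$$
\frac{j^2}{\operatorname{tr}(\mathbf Y^T\mathbf A\mathbf Y)}\ge\frac{j^2}{M+1}.
$$
By Cramer's rule and maximality, each of the $M+1$ diagonal entries of this block is at most $D_M/D_{M+1}$. Hence $D_{M+1}/D_M\le(M+1)^2/j^2$, and (3) gives $\gamma/\beta-1\le1+N/j$. □

## 3. SYNTHETIC PROBLEMS: ORTHONORMAL LIBRARIES

### 3.1. Model form

A matrix $X\in\mathbb R^{K\times N}$ of rank $N$ defines a *coordinate problem*. Here $\mathcal U=\mathbb R^K$, the library is $\{e_1,\dots,e_K\}$, and $\mathcal Z_n$ is spanned by the first $n$ columns of $X$.

We call step $m$ *strict* if, once $e_1,\dots,e_{m-1}$ have been selected, $w_m$ is unique up to sign and $e_m$ is the only maximizing sensor. If the first $M$ steps are strict, every run selects $e_1,\dots,e_M$. We use three elementary facts.

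- Strictness of a step is an open condition on $X$, because an eigenvector for a simple eigenvalue of a symmetric definite pencil varies continuously.
- Suppose $X$ is lower trapezoidal and each diagonal entry exceeds in modulus every other entry of its column. Then the first $N$ steps are strict, since $w_m$ must be a multiple of column $m$.
- If some $N$ sensors have stability constant at least $\beta_*$, then $\gamma\ge\beta_*/\sqrt N$.

### 3.2. Case I: few additional observations

When $j\ll N$, it suffices to leave $j$ poorly observed modes at the end of the interpolation stage.

**Proposition 5**
For $4\le j\le N$ and $M=N+j-1$, there is a coordinate problem in which every run satisfies
$$
\frac{\gamma^2}{\beta_{N,M}^2}\ge\frac1{20}\Big(\frac j4\Big)^{\lfloor N/j\rfloor-1}.
$$

*Proof*
Let $H_n$ be the Hartley matrix, with entries $n^{-1/2}(\cos(2\pi kl/n)+\sin(2\pi kl/n))$. It is orthogonal, and its entries have modulus at most $\sqrt{2/n}$.

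Put $b=\lfloor N/j\rfloor$ and $s=\sqrt j/2$. Form the block bidiagonal matrix with $b$ diagonal blocks $I_j$ and subdiagonal blocks $-sH_j$. Extend it by an identity block to an $N\times N$ matrix $L$, and set
$$
X=\begin{pmatrix}L\\\tfrac12\sqrt N\,H_N\end{pmatrix}.
$$
The diagonal entries equal one, and the others have modulus at most $1/\sqrt2$. The first $N$ steps are therefore strict. Since $\|L\|\le1+s\le\sqrt N$, the last $N$ sensors have stability constant at least $1/\sqrt5$. Hence $\gamma^2\ge1/(5N)$.

For $y\in\mathbb R^j$, let $x=(y,sH_jy,\dots,(sH_j)^{b-1}y,0)$. Then $Lx=(y,0,\dots,0)$ and $\|x\|\ge s^{b-1}\|y\|$. The vectors $z=Xx$ thus form a $j$-dimensional subspace of $\mathcal Z_N$ on which
$$
\|\Pi_Nz\|\le2N^{-1/2}s^{1-b}\|z\|.\tag{6}
$$
The operator $\Pi_M-\Pi_N$ has rank less than $j$, so it annihilates a nonzero vector of this subspace. Hence $\beta_{N,M}\le2N^{-1/2}s^{1-b}$. □

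### 3.3. Case II: many additional observations

When $j$ is comparable to $N$ or larger, a dimension count is not enough, and every step of the algorithm must be controlled. We first build a small template. Each new row responds to the weakest mode with strength at least one, but raises the smallest eigenvalue by only $1/R$. Its main effect is to multiply another eigenvalue by $R$.

**Proposition 6**
Let $b\ge1$ and $T\ge0$ be integers, let $S>T+1$, and put
$$
R=\Big(\frac S{T+1}\Big)^{(b-1)/(T+1)}.\tag{7}
$$
There are $a_1,\dots,a_{b+T}\in\mathbb R^b$ such that, with $C_t\equiv\sum_{s\le b+t}a_sa_s^T$:

(i) the matrix with rows $a_1,\dots,a_b$ is lower triangular, with diagonal entries at least one;

(ii) $C_T\preceq SI$;

(iii) for $0\le t\le T$, the smallest eigenvalue of $C_t$ is simple and equals $(t+1)/R$;

(iv) a corresponding unit eigenvector $y_t$ satisfies $a_{b+t}\cdot y_t\ne0$ and, if $t<T$, $|a_{b+t+1}\cdot y_t|\ge1$.

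*Proof*
For $b=1$, take every $a_s=1$. Assume $b\ge2$, so that $R>1$.

We first prescribe the spectrum of $C_0$. Write $T=T_1+\dots+T_{b-1}$ with integers $0\le T_k\le\lceil T/(b-1)\rceil$, and put $\mu_k=SR^{-T_k}$. Since $T_k<1+(T+1)/(b-1)$, equation (7) gives
$$
\mu_k>(T+1)/R.\tag{8}
$$
Let $C_0$ have eigenvalues $1/R,\mu_1,\dots,\mu_{b-1}$. Its determinant is $(T+1)^{b-1}$, so their geometric mean $\sigma$ is at least one.

We next choose coordinates, following [14]. The number $\sigma$ lies strictly between the extreme eigenvalues. In the plane of two corresponding eigenvectors there is thus a unit vector $v$ with $v^TC_0v=\sigma$ and $v\cdot y_0\ne0$. Take $v$ as the last coordinate vector, and put $a_b=C_0v/\sqrt\sigma$. Then $a_b\cdot y_0\ne0$.

The form $C_0-a_ba_b^T$ annihilates $v$. On $v^\perp$ it is a positive definite Schur complement with determinant $\sigma^{b-1}$, so it again takes the value $\sigma$ at some unit vector. Repeating the step produces triangular rows $a_1,\dots,a_b$ with diagonal entries $\sqrt\sigma$. This proves (i).

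We now pass from $C_t$ to $C_{t+1}$. Put $\lambda=(t+1)/R$. Choose one of the other eigenvalues, $\mu$, that has not yet reached $S$, with unit eigenvector $y'$. Put $\lambda'=\lambda+1/R$ and $\mu'=R\mu$. By (8), $\lambda<\lambda'<\mu<\mu'$. Define $a_{b+t+1}=\alpha y_t+\alpha'y'$, where
$$
\alpha^2=\frac{(\lambda'-\lambda)(\mu'-\lambda)}{\mu-\lambda},\qquad\alpha'^2=\frac{(\mu'-\mu)(\mu-\lambda')}{\mu-\lambda}.
$$
On the plane of $y_t$ and $y'$, the characteristic polynomial of $C_{t+1}$ is
$$
(x-\lambda)(x-\mu)-\alpha^2(x-\mu)-\alpha'^2(x-\lambda)=(x-\lambda')(x-\mu'),
$$
as one checks at $x=\lambda$ and $x=\mu$. The remaining eigenvalues are unchanged. Moreover,
$$
\alpha^2=\frac{R\mu-\lambda}{R(\mu-\lambda)}\ge1.
$$
If $a_{b+t+1}\cdot y_{t+1}$ vanished, $\lambda'$ would be an eigenvalue of $C_t$, contrary to (8). This proves (iii) and (iv).

Exactly $T$ such steps bring the other $b-1$ eigenvalues to $S$, which proves (ii). □

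SGreedy would not follow the template itself, because later rows may respond much more strongly than the intended one. We therefore take many copies of the template and express each round in a different basis. This hides each row until its turn.

**Proposition 7**
Let $p$ be an odd prime. Let $b\ge1$ and $T\ge0$ satisfy
$$
T+1<p/4,\qquad b+T<p,\qquad2pb\le N.
$$
Define $R$ by (7) with $S=p/4$, and put $M=N+2pT$. There is a coordinate problem in which the first $M$ steps are strict, some $N$ sensors have stability constant at least $2/3$, and
$$
\beta_{N,M}^2\le\frac{3(T+1)}{pR}.\tag{9}
$$
Consequently, $\gamma^2/\beta_{N,M}^2\ge pR/(7N(T+1))$.

*Proof*
Put $n=2p$. Until the last step of the proof, we assume $N=bn$.

*Step 1: the bases.* For $0\le s<p$, the vectors
$$
f_{s,k}(x)=p^{-1/2}\exp\big(2\pi\mathrm i(sx^2+kx)/p\big),\qquad0\le k<p,
$$
form an orthonormal basis of $\mathbb C^p$. By the quadratic Gauss sum, vectors from different bases have inner products of modulus $p^{-1/2}$ [15]. Regard $\mathbb C^p$ as $\mathbb R^n$, and take the vectors $f_{s,k}$ and $\mathrm if_{s,k}$. We obtain $p$ real orthonormal bases $\{v_{s,i}\}_{i=1}^n$ with
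$$
|v_{s,i}\cdot v_{s',l}|\le p^{-1/2}\qquad(s\ne s').\tag{10}
$$

*Step 2: the matrix.* We identify $\mathbb R^N$ with $\mathbb R^b\otimes\mathbb R^n$ through the orthonormal basis $e_k\otimes v_{k,l}$, $1\le k\le b$, $1\le l\le n$, in lexicographic order. The first $M$ rows of $X$ are, also in lexicographic order,
$$
a_s\otimes v_{s,i},\qquad1\le s\le b+T,\quad1\le i\le n.
$$
The rows with a common $s$ form *block* $s$. Let $Q$ be the sum of the outer products of these $M$ rows, so that $Q=C_T\otimes I\preceq SI$. The last $N$ rows are
$$
(2SI-Q)^{1/2}(e_k\otimes v_{0,l})=\big((2SI-C_T)^{1/2}e_k\big)\otimes v_{0,l}.\tag{11}
$$
Then $X^TX=2SI$. For any selected rows, the sum of their outer products therefore represents $2SG_m$. In particular, the last $N$ sensors have stability constant at least $1/\sqrt2$.

By Proposition 6(i), $X$ is lower trapezoidal with diagonal entries at least one. The first tensor factor of every row has norm at most $\sqrt{2S}$. By (10), all off-diagonal entries have modulus at most $\sqrt{2S/p}=1/\sqrt2$. The first $N$ steps are thus strict.

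*Step 3: an admissible run.* Let $s=b+t+1$ with $0\le t<T$, and suppose that all rows before row $(s,i)$ have been selected. The sum of their outer products is
$$
\sum_{l<i}C_{t+1}\otimes v_{s,l}v_{s,l}^T+\sum_{l\ge i}C_t\otimes v_{s,l}v_{s,l}^T.
$$
Hence $y_t\otimes v_{s,i}$ is the coefficient vector of a least stable mode. Row $(s,i)$ responds to it with modulus at least one. The other rows of block $s$ respond with zero. By (10), all rows after block $s$ respond with modulus at most $1/\sqrt2$.

With this choice of mode, SGreedy selects row $(s,i)$. After $M$ steps,
$$
\beta_{N,M}^2=\frac{T+1}{2SR}=\frac{2(T+1)}{pR}.\tag{12}
$$

*Step 4: removal of ties.* The mode in Step 3 need not be unique. We make it unique by arbitrarily small perturbations, performed in the order $t=T-1,\dots,0$. Among the first $M$ rows, stage $t$ changes only block $b+t$. After each stage we recompute $Q$ and define the last $N$ rows by the left side of (11). This preserves $X^TX=2SI$.

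At the start of stage $t$, blocks $1,\dots,b+t$ are unperturbed. Block $s=b+t+1$ has rows $a_s\otimes u_i$, with $u_i$ as close to $v_{s,i}$ as we wish. Let $\tilde u_1,\dots,\tilde u_n$ be the Gram–Schmidt orthonormalization of $u_1,\dots,u_n$, and define $E\tilde u_l=l\tilde u_l$. Write $a=a_{b+t}$. For a small $\varepsilon>0$, replace the rows of block $b+t$ by
$$
a\otimes(I+\varepsilon E)^{1/2}v_{b+t,l}.
$$
The sum of the outer products before row $(s,i)$ becomes
$$
C_t\otimes I+\varepsilon\,aa^T\otimes E+a_sa_s^T\otimes\sum_{l<i}u_lu_l^T.
$$

The subspace $\mathbb R^b\otimes\operatorname{span}\{\tilde u_l:l<i\}$ is invariant. On it, the operator dominates $(C_t+\eta a_sa_s^T)\otimes I$ for some $\eta>0$ independent of $\varepsilon$. By Proposition 6(iii) and (iv), its eigenvalues there exceed $(t+1)/R$ by a margin independent of $\varepsilon$.

For $l\ge i$, the subspace $\mathbb R^b\otimes\tilde u_l$ is also invariant, and the operator acts on it as $C_t+\varepsilon l\,aa^T$. The smallest eigenvalue there is simple and equals
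$$
(t+1)/R+\varepsilon l\,(a\cdot y_t)^2+O(\varepsilon^2).
$$
Since $a\cdot y_t\ne0$, for small $\varepsilon$ the least stable mode is unique up to sign. Its coefficient vector is $(y_t+O(\varepsilon))\otimes\tilde u_i$.

The gap between $1$ and $1/\sqrt2$ in Step 3 now makes every step of block $s$ strict. By openness, $\varepsilon$ can be taken small enough to preserve the strictness of the first $N$ steps and of the blocks already treated. We also keep the total perturbation so small that (12) implies (9), and that the last $N$ sensors retain stability constant at least $2/3$.

*Step 5: general $N$.* Replace $X$ by $\operatorname{diag}(\sqrt{2S}\,I_{N-bn},X)$. The new coordinates are selected first and are observed perfectly, after which the run proceeds as before. Together with the last $bn$ rows, they give $N$ sensors with stability constant at least $2/3$. Hence $\gamma^2\ge4/(9N)$, and the final assertion follows from (9). □

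### 3.4. Sharp asymptotics

**Proposition 8**
Let $N\to\infty$, with $j=M-N+1\to\infty$ and $j=O(N\log N/\log\log N)$. Then
$$
\sqrt{\frac Nj}\;j^{(1-o(1))N/(2j)}\le\Lambda(N,M)\le1+\sqrt{\frac Nj}\;j^{(1+o(1))N/(2j)}.\tag{13}
$$
The lower bound holds for every run on suitable coordinate problems. In particular:

(a) If $M\sim(1+\theta)N$ with fixed $\theta>0$, then $\Lambda(N,M)=N^{1/(2\theta)+o(1)}$.

(b) Let $M\sim\kappa N\log N/\log\log N$ with fixed $\kappa>0$. If $\kappa<1$, then
$$
\Lambda(N,M)=(\log N)^{(1-\kappa)/(2\kappa)+o(1)}.
$$
If $\kappa>1$, then $\Lambda(N,M)\to1$.

(c) For fixed $\delta\in(0,1)$, the least $M$ that guarantees $\beta_{N,M}\ge\delta\gamma$ for all problems and runs is $(1+o(1))N\log N/\log\log N$.

*Proof*
The hypotheses imply $(N/j)\log j\to\infty$, so the upper bound follows from Proposition 3. For $j\le N/\log N$, the lower bound follows from Proposition 5, because $j$ and $N/j$ both tend to infinity.

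Suppose $j>N/\log N$. Put $\omega=\log\log N$ and $k=\min(N,j)$. By Bertrand's postulate, there is a prime $p$ with $k/\omega\le2p\le2k/\omega$. Set
$$
b=\lfloor N/(2p)\rfloor,\qquad T=\lceil j/(2p)\rceil.
$$
Both numbers tend to infinity and are $O(\omega\log N)$, so Proposition 7 applies for large $N$. We have
$$
\frac{b-1}{T+1}\sim\frac Nj,\qquad\log\frac p{4(T+1)}\sim\log j,
$$
and therefore $R=j^{(1+o(1))N/j}$. Also, $N+2pT\ge M$ and $T+1\le j/p$. Monotonicity of the stability constant gives
$$
\frac{\gamma^2}{\beta_{N,M}^2}\ge\frac{p^2R}{7Nj}\ge\frac Nj\cdot\frac R{28\,\omega^2(N/k)^2}.
$$
Now $\omega=O((N/j)\log j)$ and $\log(N/k)\le N/j$. The logarithm of the last denominator is thus $o((N/j)\log j)$. This proves (13).

Parts (a) and (b) follow by substitution. For $\kappa>1$ we also use $\Lambda\ge1$, which is seen by taking the unit sphere of $\mathcal Z_N$ as the library. Part (c) follows from (b), since $\Lambda$ is non-increasing in $M$. □

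The loss in Proposition 8 is caused by the selection rule. In every example, $N$ sensors from the same library have stability constant at least $1/\sqrt5$. We next determine how long SGreedy can take to reach a comparable level.

**Proposition 9**
(a) If $N\le M\le N^2/100$, there is a coordinate problem in which some $N$ sensors have stability constant at least $2/3$, while every run has $\beta_{N,M}\le7\sqrt M/N$.

(b) If some $N$ sensors in a coordinate problem have stability constant $\beta_*>0$, every run has $\beta_{N,M}\ge\beta_*/\sqrt2$ for $M\ge N+2N^2/\beta_*^2$.

*Proof*
(a) Choose a prime $p\in[N/4,N/2]$, and take $b=1$ and $T=\lceil(M-N)/(2p)\rceil$. Then $R=1$ and $T+1\le M/p<p/4$. Proposition 7 and monotonicity give $\beta_{N,M}^2\le3M/p^2\le48M/N^2$.

(b) Suppose $\beta_{N,M}^2<\beta_*^2/2$, and let $N<m\le M+1$. Among the $N$ given coordinates, those not yet selected contribute at least $\beta_*^2/2$ to $\|w_m\|^2$. Hence $q_m$ is a new coordinate vector, and
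$$
\operatorname{tr}G_m-\operatorname{tr}G_{m-1}=\|Pq_m\|^2\ge(q_m,w_m)^2\ge\frac{\beta_*^2}{2N}.
$$
Since $\operatorname{tr}G_{M+1}\le N$, we obtain $M+1-N\le2N^2/\beta_*^2$. □

## 4. LOCALIZED OBSERVATIONS: GAUSSIAN SENSORS

### 4.1. PBDW spaces

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Equip $\mathcal U=H^1_0(\Omega)$ with the $H^1$ inner product. Let $\varphi_r$ be the Gaussian density of standard deviation $r$, and put
$$
k_r(x)\equiv\int_0^\infty e^{-t}\big(4\pi(t+r^2)\big)^{-d/2}\exp\Big(-\frac{|x|^2}{4(t+r^2)}\Big)\,dt.
$$
This is $\varphi_r*(I-\Delta)^{-1}\varphi_r$ on $\mathbb R^d$. The library is $\mathscr L_r=\{q_x:x\in\overline\Omega\}$, where
$$
(q_x,v)=k_r(0)^{-1/2}\int_\Omega\varphi_r(y-x)\,v(y)\,dy.
$$
The common normalization affects neither the run nor the stability constants.

Given a coordinate problem in $\mathbb R^K$, fix distinct points $x_1,\dots,x_K\in\Omega$. Define $J_r:\mathbb R^K\to\mathcal U$ by $J_re_i=q_{x_i}$, and use the backgrounds $J_r\mathcal Z_n$. A superscript $r$ refers to this Gaussian problem.

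### 4.2. Transfer of the lower bounds

**Proposition 10**
The library $\mathscr L_r$ is compact and lies in the unit ball. As $r\to0$, we have $J_r^*J_r\to I$ and $\gamma^r\to\gamma$. If the first $M\ge N$ steps of the coordinate problem are strict, then for any choice of Gaussian runs
$$
\|\Pi_m^rJ_r-J_r\Pi_m\|\to0\quad(m\le M),\qquad\beta_{N,M}^r\to\beta_{N,M}.
$$

*Proof*
Compactness follows from the continuity of $x\mapsto q_x$. Let $u_x=(I-\Delta)^{-1}\varphi_r(\cdot-x)$ on $\mathbb R^d$. The heat kernel formulas show that $k_r(y-x)$ and $u_x(y)$ are bounded uniformly in $r$ when $|y-x|$ is bounded below. On the other hand, $k_r(0)\to\infty$, because $d\ge2$.

The function $\tilde u_x=k_r(0)^{1/2}q_x$ solves the same equation as $u_x$ in $\Omega$, with zero boundary values. By the maximum principle,
$$
0\le\tilde u_x\le u_x,\qquad u_x-\tilde u_x\le\max_{\partial\Omega}u_x.
$$
It follows that
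$$
0\le(q_x,q_y)\le k_r(x-y)/k_r(0)\le1,
$$
and that $\|q_x\|^2\ge1-O(1/k_r(0))$ for each fixed interior point $x$. Thus $J_r^*J_r\to I$.

For any $x\in\overline\Omega$, the entries of $J_r^*q_x$ lie in $[0,1]$. All of them, except the one for a nearest $x_i$, tend to zero uniformly in $x$. Consequently,
$$
\max_{q\in\mathscr L_r}|(q,J_rf)|\to\|f\|_\infty,\tag{14}
$$
uniformly for bounded $f\in\mathbb R^K$. This proves $\gamma^r\to\gamma$.

We now show by induction that $\|q_m^r-J_re_m\|\to0$ for $m\le M$. Suppose this holds before step $m$. The selected sensors are then asymptotically orthonormal, and $\|\Pi_{m-1}^rJ_r-J_r\Pi_{m-1}\|\to0$. Uniqueness of $w_m$ gives $w_m^r=\pm J_rw_m+o(1)$. The Gaussian residual is therefore $\pm J_rf+o(1)$, where $f=w_m-\Pi_{m-1}w_m$.

By strictness, $|f_m|>|f_i|$ for all $i\ne m$. By (14), a maximizing sensor satisfies $|(J_r^*q_m^r)\cdot f|\to|f_m|$. In view of the structure of $J_r^*q_x$, this forces $(q_m^r,J_re_m)\to1$. Both vectors have norm at most one, so their difference tends to zero. This completes the induction. The convergence of the projections gives that of the stability constants. □

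Proposition 10 transfers the examples of Proposition 7 directly. It also transfers those of Proposition 5: estimate (6) involves only the first $N$ steps, and the subsequent rank argument holds for any library. Since $J_r^*J_r\to I$, the stability constants of the good sets of $N$ sensors converge as well.

Hence the lower bound in (13) and the conclusion of Proposition 9(a) hold for $\mathscr L_r$ when $r$ is sufficiently small, depending on $N$, $M$ and $\Omega$.

## 5. CONCLUSIONS AND PERSPECTIVES

Oversampling by any fixed proportion turns the exponential worst-case loss of SGreedy, measured relative to $\gamma$, into an algebraic one. The loss is $N^{1/2+o(1)}$ with $2N$ sensors and $N^{1/4+o(1)}$ with $3N$ sensors. No fixed proportion makes it bounded, although an optimal design does so with $2N-1$ sensors. For SGreedy, the threshold is $N\log N/\log\log N$.

These are worst-case statements. Our backgrounds are constructed to mislead the algorithm, and the Gaussian realization requires narrow sensors. It remains open which properties of a given parametric manifold, such as the Helmholtz manifolds of [1], exclude this behavior. Proposition 4 also suggests the saddle determinant as a design criterion; we have not assessed it on physical data.
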